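\documentclass[english,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wbar}{\overline{\mathcal{W}}}

\begin{document}
\title{The Least Probability of an Infinite Diameter Confidence Set in Publication Bias Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selection models are used to correct meta-analyses for publication bias. Moss showed that in Hedges' step function model, every confidence set for the mean effect or the heterogeneity has infinite diameter with positive probability. We characterize the events on which the diameter can be infinite, and determine their least probability up to a factor polynomial in the number of studies. This probability is exponentially small, and a single confidence set attains the optimal exponent at every parameter value. We also treat general monotone selection functions. Under a mild condition, infinite diameter is unavoidable if and only if the closure of the model contains a selection function whose left tail decays at least exponentially.
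\end{abstract}

\section{Introduction}

Journals prefer significant results, and a meta-analysis that ignores this preference is biased. The selection model of \citet{hedges1992} corrects for the bias by letting the probability of publication be a step function of the \textit{p}-value. The correction has a price. The likelihood has long ridges \citep{mcshane2016}, and \citet[Theorem 8]{moss2022} proved that every confidence set for the mean effect, the heterogeneity, or both has infinite diameter with positive probability.

That theorem does not say whether the probability is one half or one in a million, nor which samples are responsible. It is also confined to step functions. Moss considered an extension to continuous selection functions unlikely, naming those of \citet{copas2013} and \citet{preston2004}.

The general theory does not settle these questions. \citet{gleser1987}, \citet{dufour1997} and \citet{bertanha2020} give sufficient conditions for unbounded confidence sets, with lower bounds on their probability near a point of non-identification. For independent and identically distributed data, \citet[Theorem 2]{he2026} shows that a breakdown point decides whether a locally bounded confidence set exists. That paper also bounds the probability of unboundedness in some non-parametric problems. In Hedges' model the breakdown point is zero, so the criterion yields only non-existence. For a truncated normal with known variance, \citet{kivaranovic2021} show that the usual intervals have infinite expected length.

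In this note we replace Moss's theorem by sharp statements. We first show that a set of samples is the infinite diameter event of some confidence set if and only if it is the acceptance region of a test of an explicit family of limit distributions (Theorem \ref{thm:events}). This leads to a necessary and sufficient condition on the selection functions (Theorem \ref{thm:dichotomy}). Moss's conclusion turns out to hold for Copas' probit model and to fail for the models of Preston et al. Our main result, Theorem \ref{thm:main}, gives the logarithm of the least probability of infinite diameter in Hedges' model with an error of $O(\log N)$, where $N$ is the number of studies. It allows any number of steps, unequal standard errors, and every parameter value.

\section{Selection models for publication bias}

Study $i=1,\ldots,N$ reports an estimate $x_i$ with known standard error $\sigma_i>0$. Before selection, $x_i$ is normal with mean $\theta$ and variance $\tau^2+\sigma_i^2$. The study is published with probability $w(z_i)$, where $z_i=x_i/\sigma_i$. A \emph{selection function} is a non-decreasing $w:\R\to[0,1]$ that is not identically zero. Equivalently, it is a non-increasing function of the one-sided \textit{p}-value $\Phi(-z_i)$.

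A model is given by a family $\W$ of selection functions. Its parameter is $\eta=(\theta,\tau,w)\in\R\times[0,\infty)\times\W$. The published $z_i$ are independent with densities
\begin{equation}\label{eq:density}
p_{\eta,i}(y)=\frac{e^{a_iy-b_iy^2/2}w(y)}{\int e^{a_it-b_it^2/2}w(t)\,dt},\qquad
a_i=\frac{\theta\sigma_i}{\tau^2+\sigma_i^2},\quad b_i=\frac{\sigma_i^2}{\tau^2+\sigma_i^2}.
\end{equation}
Note that $0<b_i\le1$. We write $P_\eta$ for the law of $z=(z_1,\ldots,z_N)$ and $p_\eta$ for its density.

In \emph{Hedges' model} we fix $K\ge2$ and cutoffs $\infty=c_0>c_1>\cdots>c_{K-1}>-\infty$. Put $B_k=[c_k,c_{k-1})$ for $k<K$ and $B_K=(-\infty,c_{K-1})$. The family $\W$ consists of the step functions
\[
w_\rho=\sum_{k=1}^K\rho_k1_{B_k},\qquad 1=\rho_1\ge\rho_2\ge\cdots\ge\rho_K\ge0.
\]

For a general family, let $\Wbar$ be the set of selection functions that are pointwise limits of sequences in $\W$. Call $w$ \emph{light} if $w(y)=O(e^{\epsilon y})$ as $y\to-\infty$ for some $\epsilon>0$. Define $L_w(s)=\int e^{-sy}w(y)\,dy$. This integral is infinite for $s\le0$, and if it is finite at $s$ then it is finite on $(0,s]$. Monotonicity gives $L_w(s)\ge w(y)e^{-sy}/s$ for $s>0$. Hence $L_w$ is finite somewhere if and only if $w$ is light.

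\begin{defn}
Let $w\in\Wbar$ and $\lambda>0$ satisfy $L_w(\lambda\sigma_i)<\infty$ for all $i$. The \emph{ridge law} $Q_{\lambda,w}$ is the distribution with density
\[
q(z)=\prod_{i=1}^Nq_i(z_i),\qquad q_i(y)=\frac{e^{-\lambda\sigma_iy}w(y)}{L_w(\lambda\sigma_i)}.
\]
\end{defn}

The ridge law is the limit of the model along the curve $\theta=-\lambda\tau^2$. Ridge laws exist if and only if $\Wbar$ contains a light function. In Hedges' model they are the laws $Q_{\lambda,r}=Q_{\lambda,w_r}$ with $\lambda>0$ and $1=r_1\ge\cdots\ge r_K=0$.

Our existence results need some control over the family.

\begin{defn}
The family $\W$ is \emph{anchored} if $\inf_{w\in\W}w(y_0)>0$ for some $y_0$. It is \emph{tame} if it is anchored and there is a finite set $F\subset\R$ with the following property. For each compact interval $J\subset F^c$ there is a constant $C_J$ such that
\begin{equation}\label{eq:tame}
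w(y)\le C_J\,w(y')\qquad\text{for all }y,y'\in J\text{ and }w\in\W.
\end{equation}
\end{defn}

Anchoring says that a sufficiently significant study has a non-negligible chance of publication. Hedges' family and all its subfamilies are tame, with $F$ the set of cutoffs. A family with a single member $w$ is tame too, with $F$ the boundary of $\{w>0\}$.

\section{Confidence sets of finite and infinite diameter}

Let $\psi(\eta)$ be one of $\theta$, $\tau$ and $(\theta,\tau)$, let $\|\cdot\|$ be the Euclidean norm, and fix $\alpha\in(0,1)$. We use the conventions of \citet{moss2022}, in which the level is the error probability.

\begin{defn}
A \emph{confidence set of level} $\alpha$ is a family of Borel rejection sets $R(\psi)\subseteq\R^N$ with $P_\eta(R(\psi(\eta)))\le\alpha$ for all $\eta$. Its \emph{diameter} is $D(z)=\sup\{\|\psi\|:z\notin R(\psi)\}$, where $\sup\emptyset=0$. The diameter is required to be measurable.
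\end{defn}

Call a Borel set $A\subseteq\R^N$ \emph{feasible} if $Q(A)\ge1-\alpha$ for every ridge law $Q$. The first lemma is the argument of \citet{gleser1987}. Moss applied it to step functions with $\lambda=1$.

\begin{lem}\label{lem:necessary}
For any family $\W$ and any confidence set of level $\alpha$, the event $\{D=\infty\}$ is feasible.
\end{lem}

\begin{proof}
Let $Q=Q_{\lambda,w}$ and choose $w_m\in\W$ converging pointwise to $w$. For fixed $(\theta,\tau)$, dominated convergence and Scheff\'e's lemma give $P_{\theta,\tau,w_m}\to P_{\theta,\tau,w}$ in total variation. The level inequality therefore holds for $w$ as well.

Take $\eta_n=(-\lambda n,n^{1/2},w)$. Then $b_i\to0$ and $a_i\downarrow-\lambda\sigma_i$. The numerator in \eqref{eq:density} is eventually bounded by the integrable function $(e^{-\lambda\sigma_iy}+e^{-\lambda\sigma_iy/2})w(y)$, so $P_{\eta_n}\to Q$ in total variation. Since $\|\psi(\eta_n)\|\to\infty$, for each $M$ we have $P_{\eta_n}(D\ge M)\ge1-\alpha$ when $n$ is large. Thus $Q(D\ge M)\ge1-\alpha$. Now let $M\to\infty$.
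\end{proof}

A converse must account for every way the parameter can diverge. Probability mass may escape to infinity, wholly or in part, or pile up at a cutoff. The next lemma shows that the ridge laws dominate all of these possibilities. It is proved in the appendix.

\begin{lem}\label{lem:escape}
Let $\W$ be tame and let $\eta_n=(\theta_n,\tau_n,w_n)$ satisfy $\|(\theta_n,\tau_n)\|\to\infty$. There is a function $q$, either zero or the density of a ridge law, and a subsequence along which
\begin{enumerate}
\item the densities $p_{\eta_n}$ are uniformly bounded on each compact subset of $(F^c)^N$,
\item $\limsup_np_{\eta_n}(z)\le q(z)$ for every $z\in(F^c)^N$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:events}
Let $\W$ be tame and let $A\subseteq\R^N$ be a Borel set. There is a confidence set of level $\alpha$ with $\{D=\infty\}=A$ up to a Lebesgue null set if and only if $A$ is feasible.
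\end{thm}

\begin{proof}
Necessity is Lemma \ref{lem:necessary}. Suppose that $A$ is feasible, and call the finitely many connected components of $(F^c)^N$ cells. Inequality \eqref{eq:tame} passes to pointwise limits, so on each cell a ridge density is either everywhere positive or everywhere zero.

In each cell that meets $A^c$ in a set of positive Lebesgue measure, choose a density point of $A^c$. Let $Y$ consist of these points and the complement of $(F^c)^N$. It is a closed null set, and the sets
\[
R_j=\{z\notin A:\|z\|\le j,\ \dist(z,Y)\ge1/j\},\qquad j=1,2,\ldots,
\]
increase to $(A\cup Y)^c$.

We claim that $Q(R_j)<\alpha$ for every ridge law $Q$ and every $j$. This is clear if $Q(A^c)=0$. Otherwise $q$ is positive on a cell containing one of the chosen points. As $R_j$ omits a neighbourhood of that point, $Q(R_j)<Q(A^c)\le\alpha$.

Fix $j$, and suppose that $P_{\eta_n}(R_j)>\alpha$ along a sequence with $\|(\theta_n,\tau_n)\|\to\infty$. The closure of $R_j$ is a compact subset of $(F^c)^N$, so Lemma \ref{lem:escape} and the reverse Fatou lemma give $\alpha\le\int_{R_j}q$. This contradicts the claim. Hence there are numbers $0<M_1<M_2<\cdots$, tending to infinity, such that $P_\eta(R_j)\le\alpha$ whenever $\|(\theta,\tau)\|>M_j$. Define
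\begin{equation}\label{eq:construction}
R(\psi)=\bigcup\{R_j:M_j<\|\psi\|\}.
\end{equation}
This is a finite union of nested sets, and $\|\psi(\eta)\|\le\|(\theta,\tau)\|$, so the level is $\alpha$. The diameter is $D(z)=\inf\{M_j:z\in R_j\}$. It is measurable, and infinite exactly on $A\cup Y$.
\end{proof}

When the $R_j$ are balls, \eqref{eq:construction} is essentially the construction of \citet[Theorem 2]{he2026}. Balls suffice in part (ii) of the next theorem, but they cannot be used once a ridge law exists.

\begin{thm}\label{thm:dichotomy}
Let $N$, $\sigma_1,\ldots,\sigma_N$ and $\alpha\in(0,1)$ be arbitrary.
\begin{enumerate}
\item If $\Wbar$ contains a light function, every confidence set of level $\alpha$ has $P_\eta(D=\infty)>0$ for all $\eta$.
\item If $\W$ is anchored and $\Wbar$ contains no light function, there is a confidence set of level $\alpha$ whose diameter is finite for every sample.
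\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\eta=(\theta,\tau,w)$. By Lemma \ref{lem:necessary}, it is enough to find a ridge law $Q\ll P_\eta$. If $w$ is positive everywhere, any ridge law will do. Otherwise $w$ vanishes on a half-line, and we may take $Q_{1,w}$.

(ii) Suppose that $\inf_{w\in\W}w(y)=0$ for some $y$. Helly's selection theorem then gives a pointwise limit that vanishes on $(-\infty,y]$. It is non-zero by anchoring, so it is a light member of $\Wbar$, contrary to assumption. Thus the infimum is positive for every $y$, and $\W$ is tame with $F=\emptyset$. There are no ridge laws, so Lemma \ref{lem:escape} shows that $P_\eta(\|z\|\le j)\to0$ as $\|(\theta,\tau)\|\to\infty$, uniformly in $w$. Use \eqref{eq:construction} with $R_j=\{\|z\|\le j\}$.
\end{proof}

Moss's theorem is part (i) for step functions. If $\rho$ is restricted to any given set, infinite diameter is unavoidable exactly when the infimum of $\rho_K$ over that set is zero. If $w$ is known, it is unavoidable exactly when $w$ is light. In particular, no truncation is needed. The probit function $w(y)=\Phi(\gamma_0+\gamma_1y)$ of \citet{copas2013} is light when $\gamma_1>0$, so every confidence set is sometimes infinite in that model, even if $\gamma_0$ and $\gamma_1$ are known.

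The half-normal, negative exponential and logistic families of \citet{preston2004} are not anchored. They need a separate argument, which is given in the appendix.

\begin{prop}\label{prop:preston}
Write $u=\Phi(-y)$, and let $\W$ be one of the families
\[
w_\gamma=e^{-\gamma u^2},\qquad w_\gamma=e^{-\gamma u},\qquad w_\gamma=2/(1+e^{\gamma u}),
\]
with $\gamma\ge0$ unknown. There is a confidence set of level $\alpha$ whose diameter is finite for every sample.
\end{prop}

\section{The probability of infinite diameter}

We return to Hedges' model with $\rho$ unknown. Let $\beta_N(\eta)$ be the infimum of $P_\eta(D=\infty)$ over all confidence sets of level $\alpha$. By Theorem \ref{thm:events},
\begin{equation}\label{eq:beta}
\beta_N(\eta)=\inf\{P_\eta(A):A\text{ is feasible}\}.
\end{equation}
So $\beta_N(\eta)$ is the least type II error at $P_\eta$ among non-randomized level $\alpha$ tests of the ridge laws. In particular, it is the same for $\theta$, $\tau$ and $(\theta,\tau)$.

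For a ridge law $Q\ll P_\eta$, put $\ell_Q=\log(q/p_\eta)$, $I(Q)=E_Q\ell_Q$ and $V(Q)=\Var_Q\ell_Q$. Thus $I(Q)$ is the Kullback--Leibler divergence for the whole sample. With infima over all such $Q$, define
\[
I_N=\inf_QI(Q),\qquad\Lambda_N=\inf_Q\{I(Q)+\Phi^{-1}(\alpha)V(Q)^{1/2}\}.
\]
Both are optimizations over at most $K-1$ real variables, whatever the value of $N$.

\begin{thm}\label{thm:main}
Fix the cutoffs, $\alpha\in(0,1)$ and $0<\sigma_-\le\sigma_+<\infty$. For every $\eta$ there are constants $C$ and $N_0$ such that the following hold for all $N\ge N_0$ and all $\sigma_1,\ldots,\sigma_N\in[\sigma_-,\sigma_+]$.
\begin{enumerate}
\item $N/C\le I_N\le CN$ and $|\Lambda_N-I_N|\le CN^{1/2}$.
\item The least probability of infinite diameter satisfies
\[
C^{-1}N^{-1/2}e^{-\Lambda_N}\le\beta_N(\eta)\le CN^{2K}e^{-\Lambda_N}.
\]
\item There is a confidence set of level $\alpha$, the same for all $\eta$, with
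\[
P_\eta(D=\infty)\le\exp(-I_N+CN^{1/2}).
\]
\end{enumerate}
\end{thm}

The proof is in the appendix. For a single null distribution, (ii) corresponds to the refinement of Stein's lemma due to \citet{strassen1962}, and our lower bound is the standard argument for it \citep{polyanskiy2010}. Part (iii) is in the spirit of the universal test of \citet{hoeffding1965}. The work lies in the upper bounds, as the family of ridge laws is not compact and the studies are not identically distributed.

With one cutoff and equal standard errors there is a closed form. Moreover, one confidence set is then optimal up to a polynomial factor at all parameter values.

\begin{cor}\label{cor:two}
Let $K=2$ and $\sigma_i=\sigma$ for all $i$. Put
\[
d=\frac{\sigma c_1-\theta}{(\tau^2+\sigma^2)^{1/2}},\qquad v_0=\frac{d+(d^2+8)^{1/2}}{2},\qquad\pi=\Phi(-d)+\rho_2\Phi(d),
\]
and $H=\log\{v_0\pi/\phi(d)\}-v_0^{-2}$, where $\phi$ is the standard normal density. Then $I_N=NH$ and
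\begin{equation}\label{eq:closed}
\log\beta_N(\eta)=-NH+\Phi^{-1}(1-\alpha)v_0^{-2}N^{1/2}+O(\log N).
\end{equation}
Let $G=N\sum_i(z_i-c_1)^2/\{\sum_i(z_i-c_1)\}^2$, and let $g_N$ be the $\alpha$-quantile of $G$ when the $z_i-c_1$ are independent standard exponentials. There is a confidence set of level $\alpha$ with
\[
\{D=\infty\}=\{\min_iz_i>c_1,\ G\ge g_N\}
\]
up to a null set. For every $\eta$, its $\log P_\eta(D=\infty)$ has the expansion \eqref{eq:closed}.
\end{cor}

Here $G-1$ is the squared coefficient of variation of the excesses over the cutoff. \citet{castillo1999} showed that this statistic gives the uniformly most powerful unbiased test of exponentiality against truncated normal alternatives. It also decides whether the likelihood equations of the truncated normal have a solution \citep{castillo1994}.

The exponent can be very small. Suppose that $\theta=\tau=0$ and that only studies with $z_i\ge1.96$ are published. Then $v_0\approx2.7006$ and $H\approx0.00713$. If a confidence set has $\beta=P_\eta(D=\infty)<1-\alpha$, Lemma \ref{lem:necessary} and the data processing inequality give
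\[
(1-\alpha)\log\frac{1-\alpha}{\beta}+\alpha\log\frac{\alpha}{1-\beta}\le NH
\]
for every $N$. It follows that every $95\%$ confidence set is infinite with probability above $0.75$ when $N=20$, and above $0.39$ when $N=100$. If instead one non-significant study in ten is published, the exponent rises to $H\approx1.60$.

\section{Remarks}

In Hedges' model the set $[c_{K-1},\infty)^N$ is feasible, so a single study below the lowest cutoff is enough for a finite diameter. A likelihood-based confidence set achieves this. Let $m$ be a positive probability density on $\R^N$, such as a Bayesian marginal likelihood, and accept $\psi$ when its profile likelihood exceeds $\alpha m(z)$. The level is $\alpha$ because $P_\eta(p_\eta\le\alpha m)\le\alpha$, a device used by \citet{robbins1970} and \citet{wasserman2020}. By Lemma \ref{lem:escape}, the diameter is finite whenever $\sup_Qq(z)<\alpha m(z)$ and no $z_i$ equals a cutoff. The supremum is zero as soon as some $z_i<c_{K-1}$.

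The confidence sets in Theorem \ref{thm:main} are built to be finite, and need not be short. They can be combined with short ones. Intersecting the set in (iii), at level $\alpha'<\alpha$, with any confidence set of level $\alpha-\alpha'$ gives level $\alpha$ and keeps the optimal exponent.

We have not determined the exact power of $N$ in Theorem \ref{thm:main}(ii). Nor do we know whether one confidence set can match $\Lambda_N$ at all parameter values outside the setting of Corollary \ref{cor:two}.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Write $a_{ni}$ and $b_{ni}$ for the coefficients in \eqref{eq:density}. By Helly's selection theorem and anchoring, we may pass to a subsequence along which $w_n\to w\in\Wbar$ at every point. We may also assume that $-\theta_n/(1+\tau_n^2)\to\lambda\in[-\infty,\infty]$.

Suppose first that $\lambda$ is finite. Then $\theta_n=O(1+\tau_n^2)$, which forces $\tau_n\to\infty$. Hence $a_{ni}\to-\lambda\sigma_i$ and $b_{ni}\to0$. The numerators in \eqref{eq:density} are uniformly bounded on bounded sets and converge to $e^{-\lambda\sigma_iy}w(y)$. By Fatou's lemma, the limit inferior of the denominators is at least $L_w(\lambda\sigma_i)\in(0,\infty]$. This gives (i). It also gives (ii), with $q$ the density of $Q_{\lambda,w}$ if all $L_w(\lambda\sigma_i)$ are finite, and with $q=0$ otherwise.

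Suppose next that $\lambda$ is infinite. Then $|a_{ni}|\to\infty$ for every $i$. Let $J\subset F^c$ be a compact interval and choose $\delta>0$ with $J+[-\delta,\delta]\subset F^c$. By \eqref{eq:tame} and $0<b_{ni}\le1$, there is a $C$, independent of $n$, such that
\[
e^{t|a_{ni}|}p_{\eta_n,i}(y)\le C\,p_{\eta_n,i}(y+t\sgn a_{ni}),\qquad y\in J,\ 0\le t\le\delta.
\]
Integrating over $t$ gives $\sup_Jp_{\eta_n,i}\le C/\int_0^\delta e^{t|a_{ni}|}\,dt\to0$. So (i) and (ii) hold with $q=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:preston}]
We use \eqref{eq:construction} with $R_j=\{\|z\|\le j\}$. It suffices to show that every sequence with $\|(\theta_n,\tau_n)\|\to\infty$ has a subsequence along which $P_{\eta_n}(R_j)\to0$. In all three families, $e^{-\gamma g}\le w_\gamma\le2e^{-\gamma g}$ for a continuous, strictly decreasing $g:\R\to(0,1)$.

If $\gamma_n$ is bounded, the $w_{\gamma_n}$ are bounded below by a positive constant. They form a tame family with $F=\emptyset$ and no ridge laws, and Lemma \ref{lem:escape} applies.

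Otherwise we may assume that $m_n=|a_{n1}|+\gamma_n\to\infty$ and $(a_{n1},\gamma_n)/m_n\to(a,\gamma)\ne(0,0)$. Then $\{a_{n1}y-\gamma_ng(y)\}/m_n$ converges locally uniformly to $f(y)=ay-\gamma g(y)$. The function $f$ is unbounded above if $a\ne0$ and strictly increasing if $a=0$. In both cases there are $\epsilon>0$ and a compact interval $J$ of positive length with $\min_Jf>\max_{[-j,j]}f+2\epsilon$. Since $0<b_{n1}\le1$, formula \eqref{eq:density} gives, for large $n$,
\[
P_{\eta_n}(|z_1|\le j)\le Ce^{-\epsilon m_n}P_{\eta_n}(z_1\in J)\to0.\qedhere
\]
\end{proof}

The proof of Theorem \ref{thm:main} uses three lemmas. In them we fix $\eta$ with $\rho_{K-1}>0$ and write $P=P_\eta$, $p=p_\eta$ and $p_i=p_{\eta,i}$. Every ridge law $Q=Q_{\lambda,r}$ then satisfies $Q\ll P$. Put $c=c_{K-1}$, $\Delta=c_1-c$ and $\ell_i=\log\{q_i(z_i)/p_i(z_i)\}$. The positive constants $C$ and $\epsilon$ may change from line to line. They depend only on the cutoffs, $\alpha$, $\sigma_\pm$ and $\eta$.

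We will use the fact that if $\xi$ is standard exponential, then $\xi-1$ and $\xi^2-4\xi+2$ are centred and uncorrelated, with variances $1$ and $4$.

\begin{lem}\label{lem:moments}
The following hold for all ridge laws $Q=Q_{\lambda,r}$ and all $i$.
\begin{enumerate}
\item $\log\lambda+\epsilon\lambda^{-2}-C\le E_Q\ell_i\le\log\lambda+C(1+\lambda^{-2})$.
\item If $T$ is one of $\log q_i(z_i)$, $x_i$, $x_i^2$ and $\ell_i$, then $(E_Q|T-E_QT|^3)^{1/3}\le C(1+\lambda^{-2})$.
\item For each $j$ there is an $\epsilon_j>0$, not depending on $i$, $N$ or $r$, such that $E_Q\ell_i\ge\epsilon_j$ and $\Var_Q\ell_i\ge\epsilon_j$ whenever $|\log\lambda|\le j$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s=\lambda\sigma_i$. Since $w_r(y)=\sum_{k<K}(r_k-r_{k+1})1[y\ge c_k]$, there is a probability vector $\omega$ with
\[
q_i(y)=\sum_{k<K}\omega_k\,se^{-s(y-c_k)}1[y\ge c_k].
\]
Under $Q$ we may thus write $z_i=c_\kappa+\xi/s$, where $\kappa$ has distribution $\omega$ and $\xi$ is an independent standard exponential. Then
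\[
\log\omega_\kappa-\xi\le\log q_i(z_i)-\log s\le0.
\]
The sum $\sum_k\omega_k|\log\omega_k|^3$ is bounded, so $\log q_i(z_i)-\log s$ is bounded in $L^3(Q)$. The representation also shows that $E_Qz_i^2\ge s^{-2}$, and that $z_i$ and $z_i^2$ have $L^3(Q)$ norms at most $C(1+s^{-2})$. Finally, $\rho_{K-1}>0$ gives
\[
\epsilon y^2-C\le-\log p_i(y)\le C(1+y^2),\qquad y\ge c.
\]
Parts (i) and (ii) follow.

On $B_1$, the function $\log(q_i/p_i)$ is a quadratic with leading coefficient $b_i/2>0$. The total variation distance between $q_i$ and $p_i$ is therefore positive. It is continuous in $(\lambda,r,\sigma_i)$, which ranges over a compact set when $|\log\lambda|\le j$. Pinsker's inequality now bounds $E_Q\ell_i$ from below.

For the variance, note that $Q(z_i\in B_1)\ge e^{-s\Delta}$. Given this event, $z_i$ is distributed as $c_1+\xi/s$, and $\ell_i$ is a quadratic in $\xi$ with leading coefficient $b_i/(2s^2)$. Hence $\Var_Q\ell_i\ge e^{-s\Delta}b_i^2/s^4$, which completes (iii).
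\end{proof}

The next lemma bounds the integral of the maximized ridge likelihood, a quantity familiar from universal coding \citep{shtarkov1987}.

\begin{lem}\label{lem:envelope}
For each integer $j\ge1$ there is a Borel function $S_j$ with $\int S_j\le C(Ne^j)^{2K}$ such that the density of $Q_{\lambda,r}$ is at most $S_j$ whenever $|\log\lambda|\le j$.
\end{lem}

\begin{proof}
Write $q_{\lambda,r}$ for this density. Round $\lambda$ down to a point $\lambda'$ of the grid $\{e^{-j}(1+m/N):m=0,1,\ldots\}$. At most $Ne^{2j}$ grid points are used, and both $\lambda-\lambda'$ and $\log(\lambda/\lambda')$ are at most $1/N$. With $s=\lambda\sigma_i$ and $w_r(y)>0$, we have
\[
\frac{\partial}{\partial s}\log q_i(y)=E_Qz_i-y\le\Delta+\frac1s.
\]
Integrating from $\lambda'\sigma_i$ to $\lambda\sigma_i$ and summing over $i$ gives $q_{\lambda,r}\le e^{\Delta\sigma_++1}q_{\lambda',r}$.

Let $M=\lceil N(\log N+\Delta\sigma_+e^j)\rceil$. Round each of $r_2,\ldots,r_{K-1}$ up to the grid $\{e^{-m/N}:m=0,\ldots,M\}$. The resulting vector $r'$ is non-increasing, and
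\[
w_r\le w_{r'}\le e^{1/N}w_r+e^{-M/N}1_{[c,\infty)}.
\]
Since $L_{w_r}(s)\ge e^{-sc_1}/s$, for $0<s\le\sigma_+e^j$ we obtain
\[
L_{w_{r'}}(s)/L_{w_r}(s)\le e^{1/N}+e^{-M/N+s\Delta}\le e^{1/N}+1/N\le e^{2/N}.
\]
Hence $q_{\lambda',r}\le e^2q_{\lambda',r'}$. Let $S_j$ be $e^{\Delta\sigma_++3}$ times the sum of the densities $q_{\lambda',r'}$. The number of terms is at most $Ne^{2j}(M+1)^{K-2}\le C(Ne^j)^{2K}$.
\end{proof}

\begin{lem}\label{lem:union}
For each $C_0$ there are $j_0$, $N_0$ and $C$ with the following property. Let $N\ge N_0$, and let $t$ be a real function on the ridge laws such that
\begin{equation}\label{eq:slack}
|t(Q)-I(Q)|\le C_0N^{1/2}(1+\lambda^{-2})\qquad\text{for all }Q=Q_{\lambda,r}.
\end{equation}
Then $t_*=\inf_Qt(Q)$ is finite and equals the infimum over $|\log\lambda|\le j_0$. Moreover, every Borel set $A\subseteq\bigcup_Q\{q\ge e^{t(Q)}p\}$ satisfies $P(A)\le CN^{2K}e^{-t_*}$.
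\end{lem}

\begin{proof}
By Lemma \ref{lem:moments}(i), there is a $C_1>0$ such that for large $N$,
\[
t(Q)\ge N(\log\lambda+\epsilon\lambda^{-2}/2-C)\ge N(|\log\lambda|-C_1)\quad\text{for all }Q,
\]
and $t(Q)\le C_1N$ when $\lambda=1$. So $|t_*|\le C_1N$. Let $j_0=\lceil4C_1+2\rceil$. If $j>j_0$ and $j-1<|\log\lambda|\le j$, then
\[
t(Q)\ge N(j-1-C_1)\ge t_*+Nj/2.
\]
This proves the first claim. With Lemma \ref{lem:envelope}, it also shows that on $A$,
\[
p\le e^{-t_*}\Big(S_{j_0}+\sum_{j>j_0}e^{-Nj/2}S_j\Big).
\]
Integrate, and note that $\sum_{j\ge1}e^{-Nj/2+2Kj}\le1$ when $N\ge4K+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We assume that $\rho_{K-1}>0$ until the last step. Call $Q_{\lambda,r}$ rational if $\lambda$ and $r$ are. The map $(\lambda,r)\mapsto Q_{\lambda,r}$ is continuous in total variation. A Borel set is therefore feasible once it has probability at least $1-\alpha$ under the countably many rational ridge laws.

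\emph{Part (i).} Put
\[
u(Q)=I(Q)+\Phi^{-1}(\alpha)V(Q)^{1/2},\qquad t(Q)=\inf\{t:Q(\ell_Q\le t)\ge\alpha\}.
\]
Lemma \ref{lem:moments}(ii) gives $V(Q)^{1/2}\le CN^{1/2}(1+\lambda^{-2})$, and Chebyshev's inequality gives $|t(Q)-I(Q)|\le CV(Q)^{1/2}$. So $I$, $u$ and $t$ satisfy \eqref{eq:slack} with a common $C_0$. By Lemma \ref{lem:union}, their infima may be taken over a common range $|\log\lambda|\le j_0$. On this range, Lemma \ref{lem:moments} shows that $I(Q)$ and $V(Q)$ lie in $[N/C,CN]$. This proves (i).

\emph{Part (ii).} On the same range, the Berry--Esseen theorem for independent summands \citep[Section XVI.5]{feller1971} gives
\[
\sup_y\big|Q\big(\ell_Q\le I(Q)+yV(Q)^{1/2}\big)-\Phi(y)\big|\le\frac{6\sum_iE_Q|\ell_i-E_Q\ell_i|^3}{V(Q)^{3/2}}\le CN^{-1/2}.
\]
As $V(Q)$ is of order $N$, there is a constant $C_2$ such that for large $N$ and all $Q$ in this range,
\begin{equation}\label{eq:quantile}
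Q(\ell_Q\le u(Q)-C_2)<\alpha,\qquad Q(\ell_Q\le u(Q)+C_2)\ge\alpha+N^{-1/2}.
\end{equation}
If $A$ is feasible, the second inequality gives
\[
P(A)\ge e^{-u(Q)-C_2}\,Q\big(A\cap\{\ell_Q\le u(Q)+C_2\}\big)\ge N^{-1/2}e^{-u(Q)-C_2}.
\]
Taking the supremum over $Q$ and using \eqref{eq:beta} proves the lower bound.

The first inequality in \eqref{eq:quantile} gives $t_*\ge\Lambda_N-C_2$. The union of the sets $\{q\ge e^{t(Q)}p\}$ over rational $Q$ is feasible, since $Q(\ell_Q<t(Q))\le\alpha$. Lemma \ref{lem:union} and \eqref{eq:beta} now prove the upper bound.

\emph{Part (iii).} Order the studies so that $\sigma_1\le\cdots\le\sigma_N$. For a ridge law $Q$, consider the $K+2$ sequences
\[
T_i=\log q_i(z_i),\qquad T_i=x_i,\qquad T_i=x_i^2,\qquad T_i=1_{B_k}(z_i)\quad(k<K).
\]
Let $A_Q$ be the set of $z$ with $q(z)>0$ for which each of these sequences satisfies
\begin{equation}\label{eq:maximal}
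\max_{n\le N}\Big|\sum_{i\le n}(T_i-E_QT_i)\Big|^2\le\frac{K+2}{\alpha}\sum_{i\le N}\Var_QT_i.
\end{equation}
Kolmogorov's maximal inequality gives $Q(A_Q)\ge1-\alpha$. The union $A$ of the $A_Q$ over rational $Q$ is thus feasible, and it does not depend on $\eta$.

Where $q>0$, and up to a term not depending on $z$,
\[
\ell_Q=\sum_i\log q_i(z_i)+\sum_i\frac{x_i^2/2-\theta x_i}{\tau^2+\sigma_i^2}-\sum_{k<K}\log\rho_k\sum_i1_{B_k}(z_i).
\]
The weights $(\tau^2+\sigma_i^2)^{-1}$ are positive and non-increasing. For any numbers $y_i$, summation by parts gives
\[
\Big|\sum_i\frac{y_i}{\tau^2+\sigma_i^2}\Big|\le\sigma_-^{-2}\max_{n\le N}\Big|\sum_{i\le n}y_i\Big|.
\]
By \eqref{eq:maximal} and Lemma \ref{lem:moments}(ii), there is consequently a constant $C_0$ such that
\[
\ell_Q\ge I(Q)-C_0N^{1/2}(1+\lambda^{-2})\qquad\text{on }A_Q.
\]
Apply Lemma \ref{lem:union} with the right-hand side as $t(Q)$. Its first claim gives $t_*\ge I_N-CN^{1/2}$, and its second gives $P(A)\le\exp(-I_N+CN^{1/2})$. Theorem \ref{thm:events} supplies the confidence set.

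\emph{The case $\rho_{K-1}=0$.} For $k<K$, let model $k$ be Hedges' model with the cutoffs $c_1,\ldots,c_k$ only, and let $\Omega_k=[c_k,\infty)^N$. The ridge laws of model $k$ are the original ridge laws that are concentrated on $\Omega_k$. Conditioning any original ridge law on $\Omega_k$ produces one of them.

Let $m$ be the largest $k<K$ with $\rho_k>0$. Then $P_\eta$ belongs to model $m$, where the preceding steps apply. The ridge laws of model $m$ are exactly those with $Q\ll P_\eta$, so $I_N$ and $\Lambda_N$ are the same in the two models. If $m<K-1$, then $P_\eta(\Omega_m)=1$. A set feasible in the original model is feasible in model $m$. Conversely, if $A$ is feasible in model $m$, then $A\cup\Omega_m^c$ is feasible in the original model. Hence $\beta_N(\eta)$ is also the same, and (i) and (ii) hold for every $\eta$.

For (iii), let $A^{(k)}$ be the set constructed above for model $k$ at level $\alpha/K$, and put
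\[
A=\bigcap_{k<K}\big(A^{(k)}\cup\Omega_k^c\big)\cap\Omega_{K-1}.
\]
Every ridge law has $Q(\Omega_{K-1})=1$ and $Q(\Omega_k\setminus A^{(k)})\le\alpha/K$, so $A$ is feasible. It does not depend on $\eta$, and $P_\eta(A)\le P_\eta(A^{(m)})$ for every $\eta$. This proves (iii) in general.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Here the ridge laws are indexed by $\lambda$ alone. Put $v=\lambda(\tau^2+\sigma^2)^{1/2}$ and $\xi_i=\lambda\sigma(z_i-c_1)$. Under $Q$ the $\xi_i$ are independent standard exponentials, and
\begin{equation}\label{eq:llr}
\ell_i=\log\frac{v\pi}{\phi(d)}+\Big(\frac dv-1\Big)\xi_i+\frac{\xi_i^2}{2v^2}.
\end{equation}
The mean is $h(v)=\log\{v\pi/\phi(d)\}-1+d/v+v^{-2}$, with derivative $h'(v)=(v^2-dv-2)/v^3$. So $h$ has its unique minimum at $v_0$, where $h(v_0)=H$ and $h''(v_0)>0$. This gives $I_N=NH$. From
\[
\ell_i-h(v)=-vh'(v)(\xi_i-1)+(\xi_i^2-4\xi_i+2)/(2v^2)
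\]
we get $V(Q)=N\{v^2h'(v)^2+v^{-4}\}$.

On a compact subinterval of $(0,\infty)$ containing $v_0$, we have $h(v)\ge H+\epsilon(v-v_0)^2$. For any Lipschitz function $f$ on this interval, it follows that
\begin{equation}\label{eq:perturb}
\inf_v\{Nh(v)+N^{1/2}f(v)\}=NH+N^{1/2}f(v_0)+O(1).
\end{equation}
Lemma \ref{lem:union} restricts the infimum defining $\Lambda_N$ to such an interval. Hence $\Lambda_N=NH+\Phi^{-1}(\alpha)v_0^{-2}N^{1/2}+O(1)$, and Theorem \ref{thm:main}(ii) gives \eqref{eq:closed}.

The distribution of $G$ is the same under all ridge laws, so $A=\{\min_iz_i>c_1,\ G\ge g_N\}$ is feasible and Theorem \ref{thm:events} supplies the confidence set. A smooth function of the mean of independent, identically distributed vectors with finite third moments obeys a Berry--Esseen bound of order $N^{-1/2}$, provided its asymptotic variance is positive \citep[Theorem 1]{bhattacharya1978}. The statistic $G$ is such a function of the mean of $(\xi_i,\xi_i^2)$, with linearization $2+N^{-1}\sum_i(\xi_i^2-4\xi_i+2)$. Therefore
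\[
g_N=2+2\Phi^{-1}(\alpha)N^{-1/2}+O(1/N).
\]

Define $t(Q)=Nh(v)+N(g_N-2)/(2v^2)$, which satisfies \eqref{eq:slack}. Given $z\in A$, choose $\lambda$ so that $\sum_i\xi_i=N$. Then $\sum_i\xi_i^2=NG$, and \eqref{eq:llr} gives
\[
\ell_Q(z)=Nh(v)+N(G-2)/(2v^2)\ge t(Q).
\]
By Lemma \ref{lem:union} and \eqref{eq:perturb}, we have $t_*=\Lambda_N+O(1)$ and $P_\eta(A)\le CN^4e^{-\Lambda_N}$. Since $P_\eta(A)\ge\beta_N(\eta)$, the expansion \eqref{eq:closed} holds for $\log P_\eta(A)$.
\end{proof}

\end{document}
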